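\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\title{Solving Non-Potential Congestion Games\\ in a Dimension-Free Number of Newton Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider logit equilibria of congestion games in which a continuum of players, who load the resources unequally, choose among $N$ resources. These games have no potential in general, and their costs may blow up as queues saturate. We ask how the number of Newton steps needed to reach the equilibrium depends on the noise level $\sigma$, on the congestion and on $N$. We introduce a Newton decrement that uses no potential, and show that it decreases quadratically below a threshold that depends neither on $N$ nor on the slope of the costs. For polynomial costs and a class of queueing costs, this yields a continuation method with $\widetilde O(R/\sigma)$ steps, where $R$ bounds the costs without congestion. The bound does not involve $N$, and congestion enters only through logarithms. We then show that it is optimal up to logarithmic factors: already with two aggregates and linear costs, every algorithm based on finite-precision evaluations of the costs and their Jacobian needs $\widetilde\Omega(R/\sigma)$ evaluations. The upper bound covers the electric vehicle charging model of Dupont, Petit and S\'eguret, for any number of stations and arbitrarily close to saturation.
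\end{abstract}

\section{Introduction}

\subsection{General introduction}

Equilibria of nonatomic congestion games are usually computed by minimizing a convex potential, following Beckmann, McGuire and Winsten \cite{BMW} and, for logit choice, Fisk \cite{Fisk}. Dupont, Petit and S\'eguret \cite{DPS} study games in which the cost of a resource depends on several aggregate features of its users, such as the first two moments of their service times. The potential is then lost in general, although the equilibrium remains unique. They compute it with a quasi-Newton method, warm-started from the previous solution as a parameter varies, and they leave convergence guarantees at small noise open.

This procedure raises a quantitative question. \emph{How far apart may consecutive warm starts be, and how many steps does it take to reach the equilibrium?} Three things could make this number large: little noise, heavy congestion, and many resources. We show that, up to logarithms, only the first one has to be paid for.

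The guarantees we know of pay for congestion, pay for dimension, or need a potential. Damped fixed-point iteration requires a step size inversely proportional to the slope of the cost map, which diverges at saturation. Bagchi and Boyles \cite{BB} analyze this method for logit traffic assignment, and prove local quadratic convergence of Newton's method. Damped Newton methods converge globally for semi-discrete optimal transport \cite{KMT} and for its non-symmetric generalization \cite{GMT}, at rates that depend on the instance.

When the costs are finite, a damped version of the cost map is a contraction for the supremum norm. Fixed points of such maps can be found with polynomially many queries \cite{CLY}. They can now also be found in quasipolynomial time \cite{SF}, and even in polynomial time, by an algorithm that Fearnley \cite{Fearnley} presents and attributes to OpenAI. In our setting these bounds are polylogarithmic in the noise and in the congestion, but they grow with $N$.

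The closest results are the box-constrained Newton methods for matrix scaling \cite{CMTV,ALOW}. Their iteration counts are, up to logarithms, independent of dimension and conditioning. Like the theory of self-concordance \cite{NN,Bach}, they measure progress by the decrease of a convex function. We obtain such a count when no such function is available.

Our substitute for convexity is probabilistic. The Jacobian of the equilibrium equation generates a killed Markov chain on the resources, which need not be reversible. The error of a Newton step is controlled by the expected quadratic variation of that step along the chain, and this can be bounded however long the chain survives. The estimate is a finite-state form of the energy bound for BMO martingales, which Tevzadze \cite{Tevzadze} uses to solve quadratic backward stochastic differential equations in small increments. Our lower bound adapts the pointer-chasing argument of Nisan and Wigderson \cite{NW}.

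\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A Newton Decrement without a Potential:} We give a criterion for quadratic convergence with absolute constants (Theorem \ref{thm:local}). For polynomial costs of degree $d$, a residual of at most $\sigma/(40d)$ suffices, whatever the coefficients, the population and $N$.
\item \textbf{A Dimension-Free Continuation Method:} We compute the equilibrium in $\widetilde O(R/\sigma)$ Newton steps, including for queues in heavy traffic (Theorem \ref{thm:global}). With finitely many types of players, each step takes nearly linear time.
\item \textbf{A Matching Lower Bound:} We prove that about $\min(N,R/\sigma)$ evaluations are necessary (Theorem \ref{thm:lower}). Hence no method can combine our dependence on $N$ with the polylogarithmic dependence on $\sigma$ of contraction algorithms.
\end{itemize}

\paragraph{Structure of the paper.}
Section \ref{sec:main} states the assumptions and the results, and Section \ref{sec:analysis} proves them. Section \ref{sec:ev} treats the charging model. Rounding errors and the cost of one step are handled in Appendix \ref{app}.

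\subsection{The congestion game}

We use the model of \cite{DPS}. The players form a finite measure space $(X,\mu)$ and choose a resource in $I=\{1,\dots,N\}$, with $N\ge2$. Player $x$ has a vector of features $\psi(x)\in\R_+^m$, where $\psi$ is integrable. If a proportion $a_i(x)$ of the players $x$ choose $i$, each of them pays
\[
c_i(x)+h_i(\Psi a_i),\qquad \Psi a_i:=\int_X\psi\,a_i\,d\mu ,
\]
perturbed by a Gumbel shock of scale $\sigma>0$. Given congestion costs $T\in\R^N$, the choice probabilities, the aggregates and the resulting congestion costs are
\[
\alpha_i(T,x)=\frac{e^{-(c_i(x)+T_i)/\sigma}}{\sum_{j\in I}e^{-(c_j(x)+T_j)/\sigma}},
\qquad u_i(T)=\Psi\alpha_i(T,\cdot),\qquad H_i(T)=h_i(u_i(T)).
\]
An \emph{equilibrium} is a solution $T^*\in\R^N$ of
\begin{equation}\label{eq:fp}
T=H(T).
\end{equation}
It determines the logit equilibrium, or equivalently the SVNE$_\sigma$ of \cite{DPS}.

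\subsection{Regular maps and oracle calls}

\begin{definition}[Regular map]\label{def:reg}
Let $U\subset\R^N$ be open and convex, $\Phi\in C^2(U,\R^N)$ and $s>0$. Set
\[
r_{ij}:=\partial_j\Phi_i\quad(j\neq i),\qquad \kappa_i:=-\sum_{j\in I}\partial_j\Phi_i .
\]
The map $\Phi$ is $s$-regular if, on $U$,
\[
r_{ij}\ge0,\qquad \kappa_i>0,\qquad \norm{\nabla r_{ij}}_1\le r_{ij}/s,\qquad \norm{\nabla\kappa_i}_1\le\kappa_i/s .
\]
\end{definition}

The definition bounds the relative variation of the coefficients and puts no restriction on their size. We write $J(T)=-D\Phi(T)$, so that
\begin{equation}\label{eq:J}
(J\delta)_i=\sum_{j\ne i}r_{ij}(\delta_i-\delta_j)+\kappa_i\delta_i .
\end{equation}
This matrix is invertible by Lemma \ref{lem:max} below. The \emph{Newton step} from $T$ and the \emph{decrement} at $T$ are
\[
T^+:=T+J(T)^{-1}\Phi(T),\qquad \nu(T):=\norm{J(T)^{-1}|\Phi(T)|}_\infty ,
\]
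where the absolute value is taken in each coordinate.

\begin{definition}[Oracle]
Choose the unit of cost so that $\sigma=1$, and let $P,Q$ be as in Assumption \ref{ass:costs} below. A $B$-bit oracle takes $T\in\R^N$ and returns $P(T)$, $Q(T)$, $DP(T)$ and $DQ(T)$, with an error of at most $2^{-B}$ in each entry.
\end{definition}

For polynomial costs, the oracle thus returns $H$ and its Jacobian. An algorithm is required to succeed with every such oracle.

\subsection{Notations}

We write $\norm{\cdot}$ for the supremum norm and the associated operator norm, and $\one$ for the vector of ones. Products, square roots, absolute values and inequalities of vectors are taken coordinate by coordinate. Constants in $O(\cdot)$ are absolute unless stated otherwise, and a tilde hides logarithmic factors.

\section{Standing assumptions and main results}\label{sec:main}

\begin{assumption}[On the costs]\label{ass:costs}
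We have $0\le c_i\le R$, with $R\ge\sigma$. Moreover
\[
h_i=\frac{p_i}{1-q_i}\ \text{ on }\{q_i<1\},\qquad h_i=+\infty\ \text{ elsewhere},
\]
where $p_i,q_i$ are polynomials of degree at most $d\geq1$, with nonnegative coefficients and no constant term. We set $P_i=p_i\circ u_i$ and $Q_i=q_i\circ u_i$.
\end{assumption}

\begin{assumption}[On the capacities]\label{ass:cap}
There is $\theta\in(0,\sigma]$ such that, for all $i$, $x$ and $T$,
\[
\psi(x)\cdot\nabla p_i(u_i(T))\ \ge\ 2\theta\,\psi(x)\cdot\nabla q_i(u_i(T)).
\]
\end{assumption}

\begin{assumption}[Feasibility]\label{ass:ex}
Equation \eqref{eq:fp} has a solution $T^*$.
\end{assumption}

\begin{remark}\label{rem:ass}
For polynomial costs ($q=0$), Assumption \ref{ass:cap} holds with $\theta=\sigma$, and Assumption \ref{ass:ex} follows from Brouwer's theorem. For existence in general, see \cite[Theorem 2.1]{DPS}. A constant term $b>0$ in $p_i$ can be moved into $c_i$, since
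\[
\frac{p_i}{1-q_i}=b+\frac{p_i-b+bq_i}{1-q_i}.
\]
Assumption \ref{ass:cap} then holds for that resource with $\theta=\min(\sigma,b/2)$. This covers $M/M/1$ delays. The assumption excludes hard capacities, where the cost jumps from $0$ to $+\infty$.
\end{remark}

The first result is local and applies to every regular map.

\begin{theorem}\label{thm:local}
Let $\Phi$ be $s$-regular on $U$. Suppose that $\nu(T)\le s/10$ and that $U$ contains the closed ball of centre $T$ and radius $2\nu(T)$. Then
\[
\nu(T^+)\le \frac5s\,\nu(T)^2 .
\]
The Newton iterates $T^k$ started at $T^0=T$ converge to the unique zero $T^\infty$ of $\Phi$, and
$\norm{T^k-T^\infty}\le2\nu(T^k)\le s\,2^{-2^k}$.
\end{theorem}

\begin{corollary}\label{cor:poly}
Under Assumption \ref{ass:costs} with $q=0$, suppose that $\norm{H(T)-T}\le\sigma/(40d)$. Then Newton's method for \eqref{eq:fp}, started at $T$, satisfies $\norm{T^k-T^*}\le\sigma\,2^{-2^k}$.
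\end{corollary}

\begin{remark}
The order $\sigma$ is optimal. Take $\sigma=1$, $N=2$, $c=0$ and $H_i=10\alpha_i$. On the line $T_1+T_2=10$, the method acts on $y=T_1-T_2$ as Newton's method for the odd function $\phi(y)=y+10\tanh(y/2)$. The ratio $\phi(y)/\phi'(y)$ is above $2y$ at $y=5$ and below it at $y=10$. Hence there is a cycle $y\mapsto-y\mapsto y$ with residual at most $10\sigma$.
\end{remark}

For the global result, we measure congestion by
\[
K_0:=\max_{i\in I}\max\Big\{2,\ \frac{p_i(\Psi1)}\sigma,\ q_i(\Psi1)\Big\},\qquad \Lambda:=\min_{i\in I}T_i^*,
\]
and we set $K:=\max\{K_0,\ \Lambda/\sigma,\ R/\sigma,\ \sigma/\theta,\ d\}$.

\begin{theorem}\label{thm:global}
Let Assumptions \ref{ass:costs}--\ref{ass:ex} hold and let $\varepsilon\in(0,1/4)$. The method of Section \ref{sec:method} returns $T$ with $\norm{T-T^*}\le\varepsilon\sigma$ after
\[
O\left(\Big(d+\frac\sigma\theta\Big)\Big(\frac R\sigma+\log K\Big)\log^2K+\log\log\frac1\varepsilon\right)
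\]
Newton steps. It does not need to know $\Lambda$. Each step can be made with one call to a $B$-bit oracle, where $B=O(\log(NK/\varepsilon))$.
\end{theorem}

All choice probabilities are then correct up to a factor $e^{\pm2\varepsilon}$.

\begin{corollary}\label{cor:time}
Suppose in addition that $X$ is finite and that $m$, $d$ and $\sigma/\theta$ are bounded. Then such a $T$ can be computed, with high probability, in $N|X|\,(R/\sigma)\operatorname{polylog}(N|X|K/\varepsilon)$ arithmetic operations.
\end{corollary}

Here $N|X|$ is the size of the table of costs $c_i(x)$. The last result shows that the factor $R/\sigma$ in Theorem \ref{thm:global} cannot be avoided.

\begin{theorem}\label{thm:lower}
For all integers $L,B\ge2$ there is a finite family of games with $\sigma=1$, $m=2$, $d=1$, $q=0$, with common values of $N$, $R$ and $K_0$, and with
\[
N,\,R=O(L\log(LB)),\qquad K\le(LB)^{O(1)},
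\]
for which the following holds. Suppose that an algorithm, possibly randomized, returns $T$ with $\norm{T-T^*}\le1$ with probability at least $1/2$, for every game of the family and every $B$-bit oracle. Then it makes at least $L$ calls in the worst case.
\end{theorem}

When $B$ is a large enough multiple of $\log L$, Theorem \ref{thm:global} solves these games with $O(L\log^3L)$ calls.

\section{Mathematical analysis}\label{sec:analysis}

Section \ref{sec:dec} proves Theorem \ref{thm:local}. Section \ref{sec:reg} rewrites \eqref{eq:fp} as a regular equation. Section \ref{sec:method} describes and analyzes the continuation method, and Section \ref{sec:lower} proves the lower bound.

\subsection{A Newton decrement without a potential}\label{sec:dec}

In this subsection $\Phi$ is $s$-regular. We start with the classical maximum principle for M-matrices and M-functions \cite{Rheinboldt}.

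\begin{lemma}\label{lem:max}
A matrix $J$ of the form \eqref{eq:J}, with $r_{ij}\ge0$ and $\kappa_i>0$, has an inverse with nonnegative entries, and $\norm{J^{-1}}\le1/\min_i\kappa_i$. Moreover, $\Phi(T)\ge\Phi(T')$ implies $T\le T'$. In particular, $\Phi$ has at most one zero.
\end{lemma}

\begin{proof}
If $J\delta\ge0$ and $\delta_i$ is the smallest coordinate of $\delta$, then $\kappa_i\delta_i\ge(J\delta)_i\ge0$. So $J$ is invertible and $J^{-1}\ge0$. The norm bound follows from $J\one=\kappa$. Finally $\Phi(T)-\Phi(T')=\bar J(T'-T)$, where the average $\bar J$ of $J$ over the segment $[T,T']$ is again of the form \eqref{eq:J}.
\end{proof}

Fix $T\in U$ and write $J=J(T)$, $G=J^{-1}$. With coefficients evaluated at $T$, define for $\delta\in\R^N$
\[
E_i(\delta):=\sum_{j\ne i}r_{ij}(\delta_j-\delta_i)^2+\kappa_i\delta_i^2,
\qquad \norm{\delta}_T:=\norm{G|J\delta|}.
\]
Since $G\ge0$, we have $\norm\delta\le\norm\delta_T$. For the chain that jumps from $i$ to $j$ at rate $r_{ij}$ and is killed at rate $\kappa_i$, the vector $GE(\delta)$ is the expected quadratic variation of $\delta$. The next lemma bounds it, and Lemma \ref{lem:hess} shows that $E$ dominates the second derivative of $\Phi$.

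\begin{lemma}[Energy estimate]\label{lem:energy}
For all $\delta,\zeta\in\R^N$,
\[
\norm{G\sqrt{E(\delta)E(\zeta)}}\le2\norm\delta_T\norm\zeta_T .
\]
\end{lemma}

\begin{proof}
Expanding \eqref{eq:J} gives $E(\delta)=2\delta\,J\delta-J(\delta^2)$. Therefore
\[
GE(\delta)\le2\norm\delta\,G|J\delta|-\delta^2\le2\norm\delta_T^2\,\one .
\]
The same holds for $\zeta$. We conclude by the Cauchy--Schwarz inequality in each row of $G$.
\end{proof}

\begin{lemma}\label{lem:hess}
If $T'\in U$ and $\norm{T'-T}\le s/10$, then
\[
\big|D^2\Phi(T')[\delta,\zeta]\big|\le\frac5{2s}\sqrt{E(\delta)E(\zeta)} .
\]
\end{lemma}

\begin{proof}
Fix $i$ and put $r_{ii}:=\kappa_i$. We use the linear coordinates $y_j(T)=T_j-T_i$ for $j\ne i$, and $y_i(T)=-T_i$. In these coordinates $\partial\Phi_i/\partial y_j=r_{ij}$ for all $j\in I$, and $E_i(\delta)=\sum_jr_{ij}(T)\,y_j(\delta)^2$.

Let $Y$ be the Hessian of $\Phi_i$ at $T'$ in these coordinates. Since $\norm\delta\le2\norm{y(\delta)}$, regularity and Gr\"onwall's lemma give
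\[
\sum_k|Y_{jk}|\le\frac2s\,r_{ij}(T')\le\frac{2e^{1/10}}s\,r_{ij}(T)\le\frac5{2s}\,r_{ij}(T).
\]
The matrix $Y$ is symmetric, so its column sums obey the same bound. The claim follows from
\[
\Big|\sum_{j,k}Y_{jk}\,y_j(\delta)y_k(\zeta)\Big|^2\le\Big(\sum_{j,k}|Y_{jk}|\,y_j(\delta)^2\Big)\Big(\sum_{j,k}|Y_{jk}|\,y_k(\zeta)^2\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Let $\nu=\nu(T)$ and $\delta=G\Phi(T)$, so that $T^+=T+\delta$ and $\norm\delta\le\norm\delta_T=\nu$. Write $J^+=J(T^+)$. By Taylor's formula,
\[
\Phi(T^+)=\int_0^1(1-\tau)D^2\Phi(T+\tau\delta)[\delta,\delta]\,d\tau,
\qquad (J-J^+)\zeta=\int_0^1D^2\Phi(T+\tau\delta)[\delta,\zeta]\,d\tau .
\]
Lemmas \ref{lem:energy} and \ref{lem:hess} then yield, for every $\zeta$,
\[
\norm{G|\Phi(T^+)|}\le\frac{5\nu^2}{2s},\qquad
\norm{G|(J-J^+)\zeta|}\le\frac{5\nu}s\norm\zeta_T\le\frac12\norm\zeta_T .
\]
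Take $\zeta=(J^+)^{-1}|\Phi(T^+)|$. Then $J\zeta=|\Phi(T^+)|+(J-J^+)\zeta$, so $\norm\zeta_T\le5\nu^2/(2s)+\frac12\norm\zeta_T$. Hence
\[
\nu(T^+)=\norm\zeta\le\norm\zeta_T\le5\nu^2/s .
\]
In particular $\nu(T^+)\le\nu/2$, so $T^+$ satisfies the hypotheses again. By induction, $5\nu(T^k)/s\le2^{-2^k}$, and the steps made from $T^k$ onwards have total length at most $2\nu(T^k)$. The limit is a zero because $\Phi(T^k)=J(T^k)(T^{k+1}-T^k)$ tends to $0$.
\end{proof}

\subsection{Regularity of the equilibrium equation}\label{sec:reg}

\begin{lemma}\label{lem:logit}
Under Assumption \ref{ass:costs}, let $f$ be $P_i$ or $Q_i$. Then $f$ is smooth, $\sum_j\partial_jf=0$, and for $j\ne i$
\[
\partial_jf\ge0,\qquad \sum_{k\ne i}\partial_kf\le\frac d\sigma f,\qquad \norm{\nabla\partial_jf}_1\le\frac{4d}\sigma\,\partial_jf .
\]
\end{lemma}

\begin{proof}
The function $f$ is a mixture, with nonnegative weights of finite total mass, of products $\prod_{l=1}^n\alpha_i(T,x_l)$ with $1\le n\le d$. These have uniformly bounded derivatives of each order and are invariant under translation by $\one$. So it suffices to treat one such product $f$. For it,
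\[
\partial_jf=\frac f\sigma\sum_{l=1}^n\alpha_j(T,x_l),
\]
which gives the first two inequalities. Each term on the right is $1/\sigma$ times a product of $n+1\le2d$ choice probabilities, and each probability satisfies $\norm{\nabla\log\alpha}_1\le2/\sigma$. This gives the third.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
By Lemma \ref{lem:logit}, $T\mapsto H(T)-T$ is $\sigma/(4d)$-regular on $\R^N$, with $\kappa=\one$. By Lemma \ref{lem:max}, $\nu(T)\le\norm{H(T)-T}$. Theorem \ref{thm:local} applies.
\end{proof}

When $q\neq0$, the derivatives of $H$ vary too fast near saturation, so we change the equation. On $U:=(-\theta/2,\infty)^N$, let
\begin{equation}\label{eq:Phi}
\Phi_i(T):=\frac{P_i-T_i(1-Q_i)}{T_i+\theta}=Q_i-1+\frac{M_i}{T_i+\theta},
\qquad M_i:=\theta+P_i-\theta Q_i .
\end{equation}
For a level $t\ge0$ and a weight $\rho\ge0$, we also consider the Tikhonov regularization
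\[
\Phi^\rho(T):=\Phi(T)-\rho\,(T-t\one),
\]
whose decrement is denoted by $\nu_\rho$. From now on,
\[
\frac1s:=\frac{12d}\sigma+\frac4\theta,\qquad \Omega:=R+\sigma\log(2K_0).
\]

\begin{proposition}\label{prop:reg}
Under Assumptions \ref{ass:costs}--\ref{ass:ex}, the map $\Phi^\rho$ is $s$-regular on $U$, with $\kappa_i\ge\rho+\theta/(T_i+\theta)^2$. Any zero of $\Phi^\rho$ is nonnegative, and $T^*$ is the only zero of $\Phi$.
\end{proposition}

\begin{proof}
For $j\ne i$ we have $\partial_ju_i=\sigma^{-1}\int\psi\,\alpha_i\alpha_j\,d\mu$, so Assumption \ref{ass:cap} gives $\partial_jP_i\ge2\theta\,\partial_jQ_i$. By translation invariance, $P_i-2\theta Q_i$ is nonincreasing in $T_i$. It tends to $0$ as $T_i\to\infty$, hence it is nonnegative. Consequently
\[
M_i\ge\theta+\tfrac12P_i,\qquad \tfrac12\partial_jP_i\le\partial_jM_i\le\partial_jP_i\quad(j\ne i).
\]
With Lemma \ref{lem:logit}, this yields
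\[
\norm{\nabla M_i}_1\le\frac{2d}\sigma P_i\le\frac{4d}\sigma M_i,\qquad
\norm{\nabla\partial_jM_i}_1\le\frac{4d}\sigma(\partial_jP_i+\theta\,\partial_jQ_i)\le\frac{12d}\sigma\,\partial_jM_i .
\]
The coefficients of $\Phi^\rho$ are
\[
r_{ij}=\partial_jQ_i+\frac{\partial_jM_i}{T_i+\theta},\qquad \kappa_i=\rho+\frac{M_i}{(T_i+\theta)^2}.
\]
Since $\norm{\nabla\log(T_i+\theta)}_1\le2/\theta$ on $U$, regularity follows, as does the bound on $\kappa_i$.

If $T_i<0$, then $M_i/(T_i+\theta)>1$ and so $\Phi^\rho_i(T)>0$. Finally, $T^*\ge0$ and $\Phi(T^*)=0$ by \eqref{eq:Phi}. Uniqueness comes from Lemma \ref{lem:max}.
\end{proof}

In heavy traffic all costs are large, but the next lemma keeps their differences bounded.

\begin{lemma}\label{lem:spread}
If $T\ge0$ and $\Phi_i(T)\ge0$, then $T_i\le\min_jT_j+\Omega$.
\end{lemma}

\begin{proof}
Otherwise $T_i>\Omega$ and $\alpha_i(T,\cdot)\le e^{(R-\Omega)/\sigma}=1/(2K_0)$. As $p_i$ and $q_i$ have no constant term, we get $P_i\le\sigma/2$ and $Q_i\le1/2$. Then $\Phi_i(T)\ge0$ forces $T_i\le\sigma\le\Omega$, a contradiction.
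\end{proof}

\subsection{The continuation method}\label{sec:method}

The method guesses the common level $t$ of the costs, then decreases $\rho$ to zero with one Newton step per value of $\rho$. If the iterates drift away from $t\one$, the direction of the drift tells how to correct the guess. Set $\eta:=s/(50\Omega)\le1/600$.

\paragraph{The probe at level $t\ge\Omega$.}
Start from $T=t\one$ and $\rho=60K_0/s$, and set $\underline\kappa=\theta/(16t^2)$. While $\rho>0$, repeat:
\begin{enumerate}
\item If $\max_iT_i>t+2\Omega$, stop and answer \emph{low}. If $\min_iT_i<t-2\Omega$, stop and answer \emph{high}.
\item Replace $\rho$ by $\max\{0,\ \rho-\eta(\rho+\underline\kappa)\}$.
\item Replace $T$ by its Newton step for $\Phi^\rho$.
\end{enumerate}
If the loop ends with $\rho=0$, the probe \emph{succeeds} and returns $T$.

\begin{lemma}\label{lem:inv}
Initially, and after each completed pass through the loop,
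\begin{equation}\label{eq:inv}
\nu_\rho(T)\le s/20,\quad\text{and }\Phi^\rho\text{ has a zero }T^\rho\text{ with }\norm{T-T^\rho}\le s/10 .
\end{equation}
\end{lemma}

\begin{proof}
Since $t\ge\sigma$, we have $\norm{\Phi(t\one)}\le3K_0$. So initially $\nu_\rho(T)\le3K_0/\rho=s/20$ by Lemma \ref{lem:max}, and Theorem \ref{thm:local} provides $T^\rho$.

Assume that \eqref{eq:inv} holds and that the probe does not stop. Then $\norm{T-t\one}\le2\Omega$, hence $T_i+\theta\le4t$ and $\kappa_i\ge\rho+\underline\kappa$. Let $\rho'$ be the new weight, and let $G,G'$ be the inverses of $-D\Phi^\rho(T)$ and $-D\Phi^{\rho'}(T)$. By Lemma \ref{lem:max}, $(\rho-\rho')\norm G\le\eta$. Moreover,
\[
G'=\big(\mathrm{Id}-(\rho-\rho')G\big)^{-1}G,\qquad
\Phi^{\rho'}(T)=\Phi^\rho(T)+(\rho-\rho')(T-t\one).
\]
It follows that
\[
\nu_{\rho'}(T)\le\frac{\nu_\rho(T)+2\eta\Omega}{1-\eta}\le0.091\,s .
\]
As $T^\rho\ge0$ and $s\le\theta/4$, the ball of centre $T$ and radius $s/5$ lies in $U$. Theorem \ref{thm:local} gives
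\begin{equation}\label{eq:slack}
\nu_{\rho'}(T^+)\le5(0.091)^2s\le0.042\,s,
\end{equation}
together with a zero of $\Phi^{\rho'}$ within $s/10$ of $T^+$.
\end{proof}

\begin{lemma}\label{lem:answer}
If the probe answers low, then $t<\Lambda$. If it answers high, then $t>\Lambda+\Omega$.
\end{lemma}

\begin{proof}
Recall that $T^\rho\geq0$ and $\Phi(T^\rho)=\rho(T^\rho-t\one)$.

If the answer is low, \eqref{eq:inv} gives an index with $T_i^\rho>t+\Omega$. Then $\Phi_i(T^\rho)\ge0$, and Lemma \ref{lem:spread} gives $\min_jT_j^\rho>t$. Hence $\Phi(T^\rho)\ge0$, so $T^*\ge T^\rho$ by Lemma \ref{lem:max}, and $\Lambda>t$.

If the answer is high, then $\min_jT_j^\rho<t-\Omega$. An index with $T_i^\rho\ge t$ would contradict Lemma \ref{lem:spread}. Hence $\Phi(T^\rho)\le0$, so $T^*\le T^\rho$ and $\Lambda<t-\Omega$.
\end{proof}

\paragraph{The method.}
Probe at $t=\Omega,2\Omega,4\Omega,\dots$ for as long as the answer is low. If an answer is high, continue by bisection between the largest low level and the smallest high level. As soon as a probe succeeds, run Newton's method for $\Phi$ from its output.

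\begin{proof}[Proof of Theorem \ref{thm:global}]
By Lemma \ref{lem:answer}, the first answer is not high, and all levels are at most $\max(\Omega,2\Lambda)$. Every bisection interval contains $[\Lambda,\Lambda+\Omega]$. A probe therefore succeeds after $O(\log(2+\Lambda/\Omega))=O(\log K)$ attempts.

Within a probe, each pass but the last multiplies $\rho+\underline\kappa$ by $1-\eta$. The number of passes is thus at most
\[
1+\frac{50\,\Omega}s\log\Big(1+\frac{960K_0t^2}{s\theta}\Big)
=O\left(\Big(d+\frac\sigma\theta\Big)\Big(\frac R\sigma+\log K\Big)\log K\right).
\]
The output of the successful probe satisfies \eqref{eq:inv} with $\rho=0$. By Theorem \ref{thm:local}, $O(\log\log(1/\varepsilon))$ further steps suffice. The statement on the oracle is proved in Appendix \ref{app}.
\end{proof}

\subsection{A lower bound}\label{sec:lower}

With two aggregates, one layer of resources can influence the next while feeling almost nothing in return. We use this to make the equilibrium compute a composition of $L$ unknown maps, and then show that each oracle call advances through at most one of them.

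\subsubsection{A family of layered games}

Let $b$ be an integer, to be chosen later, such that $n:=2^b\ge100L^3$. Set
\[
g=4b,\qquad A=2Lg+3,\qquad R_0=A+(L+1)g .
\]
A game is indexed by maps $f_1,\dots,f_L$ from $\{0,1\}^b$ to itself. Define the words $w^0=(0,\dots,0)$ and $w^k=f_k(w^{k-1})$.

The resources are the triples $(k,a,\beta)$ with $0\le k\le L$, $1\le a\le b$ and $\beta\in\{0,1\}$, so $N=2b(L+1)$. We call $k$ the layer. The resource is \emph{true} if $w^k_a=\beta$, and \emph{false} otherwise.

The players have types $(k,a,w)$ with $1\le k\le L$, $1\le a\le b$ and $w\in\{0,1\}^b$, each of unit mass. Type $(k,a,w)$ has a \emph{home} $(k,a,f_k(w)_a)$ and $b$ \emph{alternatives} $(k-1,a',w_{a'})$, $1\le a'\le b$. Its cost $c_i$ is $0$ at these resources and $R_0$ at all others. Its feature vector is $(1,0)$ if $k$ is odd and $(0,1)$ if $k$ is even.

For a resource in layer $k\ge1$, the cost $h_i$ is $2A$ times the first aggregate if $k$ is odd, and $2A$ times the second if $k$ is even. In layer $0$, the cost $h_i$ is the constant $A$ for true resources and $0$ for false ones. These constants do not depend on the maps. Moving them into $c$, as in Remark \ref{rem:ass}, shifts $T$ by a known vector and gives $R=R_0+A$. We keep them in $h$ for convenience. Note that
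\begin{equation}\label{eq:g}
N\le e^g,\qquad 2A\cdot Lbn\le22L^2b^2n\le n^4\le e^g .
\end{equation}

\begin{lemma}\label{lem:encode}
In layer $L$, true resources have $T_i^*\ge Lg+3$ and false ones have $T_i^*\le Lg$. Hence any $T$ with $\norm{T-T^*}\le1$ determines $w^L$.
\end{lemma}

\begin{proof}
For $i$ in layer $k$, set
\[
(\underline T_i,\overline T_i)=
\begin{cases}(A-kg,\ A+kg)&\text{if $i$ is true},\\ (0,\ kg)&\text{if $i$ is false}.\end{cases}
\]
We show that $H(\overline T)\le\overline T$ and $H(\underline T)\ge\underline T$. Lemma \ref{lem:max}, applied to $T\mapsto H(T)-T$, then gives $\underline T\le T^*\le\overline T$, which is the claim. Both inequalities are equalities in layer $0$, so let $i$ be in layer $k\ge1$.

\emph{Step 1. The upper barrier.} We check that, at $\overline T$, every type contributing to $h_i$ has a resource that is cheaper than $i$ by at least $g$.
\begin{itemize}
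\item If $i$ is not its home, then by parity $i$ is not one of its alternatives either. So $i$ costs at least $R_0$, whereas its home costs at most $A+Lg$.
\item If $i$ is its home and is true, any alternative will do.
\item If $i$ is its home and is false, then its word differs from $w^{k-1}$. So it has a false alternative, of cost $(k-1)g$.
\end{itemize}
There are $Lbn$ types in all, so $H_i(\overline T)\le2A\cdot Lbn\,e^{-g}\le1\le\overline T_i$ by \eqref{eq:g}.

\emph{Step 2. The lower barrier.} There is nothing to prove if $i$ is false. If $i=(k,a,w^k_a)$, it is the home of the type $(k,a,w^{k-1})$, whose alternatives are all true. At $\underline T$, every other resource costs this type at least $g$ more than $i$. So it chooses $i$ with probability at least $1/(1+Ne^{-g})\ge1/2$, and $H_i(\underline T)\ge A\ge\underline T_i$.
\end{proof}

\subsubsection{One layer per call}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
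\emph{Step 1. The oracle.} Apart from the known constants, $(H(T),DH(T))$ is a sum over $k$ of the contributions of the types $(k,\cdot,\cdot)$. The $k$-th contribution depends only on $T$ and $f_k$, and its entries have modulus at most $e^g$. Round these entries to multiples of $2^{-B}/L$, and call the result the \emph{message} of layer $k$. Summing the messages gives a $B$-bit oracle.

A message can be written with $S=O(b^2L^2(B+b+\log L))$ bits. We can therefore choose $b=O(\log(LB))$ such that $n\ge100L^3S$. The bounds on $N$, $R$ and $K$ follow.

Draw $f_1,\dots,f_L$ independently and uniformly. By averaging and Lemma \ref{lem:encode}, it suffices to show that a deterministic algorithm which makes $L-1$ calls, and sees all messages, finds $w^L$ with probability less than $1/2$.

\emph{Step 2. The next word stays almost uniform.} For $0\le j\le L-1$, let $\Pi_j$ consist of $f_1,\dots,f_j$ and all messages of the first $j$ calls. Let $\Delta_j$ be the expected total variation distance between the law of $w^{j+1}$ given $\Pi_j$ and the uniform law. Clearly $\Delta_0=0$.

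Fix $j\ge1$. Let $\Pi'$ consist of $\Pi_{j-1}$ and the messages of the layers $k>j$ at call $j$. Then $\Pi_j$ carries the same information as $(\Pi',f_j)$. Each query is determined by earlier messages, and each message is determined by the query and one map. So every value of $\Pi_{j-1}$ or of $\Pi'$ confines $(f_1,\dots,f_L)$ to a product set. Consequently, given $\Pi'$, the maps $f_j$ and $f_{j+1}$ are independent, and $f_j$ has the same law as given $\Pi_{j-1}$.

Let $\chi(w)\in[0,1]$ be the total variation distance between the law of $f_{j+1}(w)$ given $\Pi'$ and the uniform law. The preceding remarks give
\[
\Delta_j=\E\,\chi(w^j)\le\Delta_{j-1}+\frac1n\sum_w\E\,\chi(w).
\]
Write $\mathcal I$ for mutual information in bits. The other maps are independent of $f_{j+1}$, and once they are known, $\Pi'$ is determined by the $j$ messages of layer $j+1$. Hence $\mathcal I(f_{j+1};\Pi')\le LS$. Since the values $f_{j+1}(w)$ are independent, $\sum_w\mathcal I(f_{j+1}(w);\Pi')\le LS$. The inequalities of Pinsker and Jensen now give $\Delta_j\le\Delta_{j-1}+\sqrt{LS/n}$.

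\emph{Step 3. Conclusion.} We obtain $\Delta_{L-1}\le L\sqrt{LS/n}\le1/10$. The output is a function of $\Pi_{L-1}$, so it equals $w^L$ with probability at most $1/n+1/10<1/2$.
\end{proof}

\section{An illustrative use case: charging stations near saturation}\label{sec:ev}

We take the charging model of \cite[Section 4.3]{DPS}, with $N$ stations. A user $x=(y,e)$ has a location $y$ in a bounded region and an independent energy demand $e$, uniform on $[0,\bar e]$. The measure $\mu$ is a probability, and users arrive at rate $\lambda$. The cost $c_i$ is the sum of a price $\gamma_ie$ and a transport cost that depends on $y$. Station $i$ has two charging points of power $\pi_i$, and $\omega$ is the value of time. With $\psi=(e,e^2)$ and aggregates $(u,v)$, the $M/G/2$ waiting cost of \cite{DPS} is $p_i/(1-q_i)$, where
\[
q_i(u,v)=\frac{\lambda^2u^2}{4\pi_i^2},\qquad p_i(u,v)=\frac\omega{2\pi_i}\,\frac{\lambda^2uv}{4\pi_i^2}.
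\]
Let $\varrho=\lambda\bar e/(4\sum_i\pi_i)$ be the ratio of total demand to total capacity. If $\varrho<1$, the stations cannot all be saturated, and the fixed-point argument of \cite[Section 3.3.1]{DPS} gives Assumption \ref{ass:ex}.

\begin{proposition}
Fix $R$, $\bar e$, $\omega$, a bound $\Gamma>0$ on the price differences $|\gamma_i-\gamma_j|$, and bounds $0<\underline\pi\le\pi_i\le\overline\pi$. For all $N\geq2$, $\sigma\le\min(1,R)$ and $\varrho<1$, the method reaches accuracy $\varepsilon\sigma$ in
\[
O\left(\Big(\frac1\sigma+\ell\Big)\ell^2+\log\log\frac1\varepsilon\right)
\quad\text{Newton steps, where }\ \ell=\log\frac N{\sigma(1-\varrho)} .
\]
The constant depends only on the fixed parameters.
\end{proposition}

\begin{proof}
Let $e_0=\min(\bar e/2,\sigma/\Gamma)$. Since $|\partial_e\log\alpha_i|\le\Gamma/\sigma$, we have $\alpha_i(T,y,e)\le3\alpha_i(T,y,e+e_0)$ for $e\le e_0$. So users with $e\ge e_0$ contribute at least a quarter of $u$, and $v\ge e_0u/4$ at every $T$. Now $\partial_up_i/\partial_uq_i=\omega v/(4\pi_iu)$ and $\partial_vq_i=0$. Assumption \ref{ass:cap} therefore holds with $\theta=\min\{\sigma,\omega e_0/(32\overline\pi)\}$, and $\sigma/\theta$ is bounded.

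Next, $v\le\bar eu$ gives $p_i\le\omega\bar e\,q_i/(2\underline\pi)$. Since $q_i(\Psi1)\le(N\overline\pi/\underline\pi)^2$, we get $K_0=O(N^2/\sigma)$. At equilibrium some station has $\lambda u/(2\pi_i)\le\varrho$, so $\Lambda=O(1/(1-\varrho))$. Hence $\log K=O(\ell)$, and Theorem \ref{thm:global} applies with $d=2$.
\end{proof}

For the parameter values of \cite{DPS}, the proof gives $\theta=\sigma/24$ for every arrival rate and every $\sigma\le3.75$.

\section{Conclusion}

Without a potential, Newton's method still has a basin of quadratic convergence whose size is set by the noise. Continuation turns this into a bound of $\widetilde O(R/\sigma)$ steps, independent of the number of resources and polylogarithmic in the distance to saturation. Two aggregates are enough to make this bound optimal up to logarithms.

We have not optimized the constants or tested the method numerically. Two questions remain open. The first is whether a dimension-free bound survives for hard capacities, since ours grows with $\sigma/\theta$. The second is whether fewer evaluations suffice with a single aggregate, where a weighted potential exists and the construction of Section \ref{sec:lower} is not available.

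\appendix
\section{Rounding errors and the cost of a step}\label{app}

\paragraph{End of the proof of Theorem \ref{thm:global}.}
Let $\sigma=1$, and let $C$ denote absolute constants. For a probe at level $t$, consider the box $[-s,t+3\Omega]^N\subset U$. It contains the iterates of the probe and of the final phase, with a margin of $s/2$. On this box $P_i,Q_i\le K$ and $T_i+\theta\in[3\theta/4,5t]$. By Lemma \ref{lem:logit} and Proposition \ref{prop:reg}, the norms of $\Phi^\rho$, $J$ and $J^{-1}$ are at most $K^C$ there, and $J$ is $K^C$-Lipschitz. Hence $\nu_\rho$ is $K^C$-Lipschitz on the box.

An error of $\varepsilon K^{-C}$ in a Newton step, with $C$ large enough, therefore changes the new decrement by at most $\varepsilon s/1000$. By \eqref{eq:slack} the decrement stays below $s/20$, and Theorem \ref{thm:local} at the perturbed point restores \eqref{eq:inv}. In the final phase, $z=10\nu/s\le1/2$ is replaced at each step by at most
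\[
z^2/2+\varepsilon/100\le\max(z^2,\varepsilon/50),
\]
so $O(\log\log(1/\varepsilon))$ steps still suffice.

Errors of $2^{-B}$ in the entries returned by the oracle change $\Phi^\rho$ and $J$ by at most $NK^C2^{-B}$ in norm. So some $B=O(\log(NK/\varepsilon))$ gives the step to the required accuracy. \qed

\paragraph{Proof of Corollary \ref{cor:time}.}
We use the following result \cite{AJSS}. A linear system whose matrix is an invertible M-matrix, with $Z$ nonzero entries and condition number $\varkappa$, can be solved to relative accuracy $\varepsilon'$, with high probability, in $Z\operatorname{polylog}(Z\varkappa/\varepsilon')$ arithmetic operations.

Again let $\sigma=1$. We have $r_{ij}=\sum_{x\in X}\beta_{ix}\alpha_j(T,x)$, where
\[
\beta_{ix}=\mu(\{x\})\,\alpha_i(T,x)\,\frac{\psi(x)\cdot(\nabla p_i+T_i\nabla q_i)(u_i(T))}{T_i+\theta}.
\]
These numbers are nonnegative on $U$ by Assumption \ref{ass:cap}. On the box above, $\sum_x\beta_{ix}\le d(P_i+|T_i|Q_i)/(T_i+\theta)\le K^C$. The Newton system $J\delta=\Phi^\rho(T)$ is equivalent to
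\[
\kappa_i\delta_i+\sum_x\beta_{ix}(\delta_i-y_x)=\Phi_i^\rho(T)\quad(i\in I),\qquad
y_x-\sum_j\alpha_j(T,x)\delta_j=0\quad(x\in X).
\]
This system has $O(N|X|)$ nonzero entries, which can be formed in nearly linear time, and its off-diagonal entries are nonpositive. Eliminating $y$ shows that its inverse is nonnegative and has norm at most $K^C$. It is thus an invertible M-matrix with condition number polynomial in $N|X|K$. By the previous paragraph, it suffices to solve it to accuracy $\varepsilon K^{-C}$. Multiplying by the number of steps in Theorem \ref{thm:global} gives the result. \qed

\end{document}
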